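# Off the Scale: Lipschitz Constants of Random Neural Networks Without Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide, He-initialized, bias-free ReLU network of depth $L$ on $\mathbb R^d$ has Lipschitz constant of order $\sqrt{d\log(eL)}$. We determine what happens when biases or a smooth activation destroy positive homogeneity. For ReLU networks with arbitrary biases, the worst-case growth in depth is exponential, with base exactly $\sqrt2$. For i.i.d. biases of mean $\mu$, under mild moment conditions and without symmetry, the order is $\sqrt{d(1+\mu_+^2L)\log(eL)}$. These results answer a question of Geuchen, Stöger, Telaar and Voigtlaender. We then show that every smoothing of the ReLU that fixes the origin and approaches the ReLU exponentially fast gives growth at least $\exp(cL^{2/3})$, even without biases. For GELU, SiLU and Mish, the growth is $\exp((\gamma+o(1))L^{2/3})$ with an explicit $\gamma$. All results hold at polynomial width.

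## 1 Introduction

The Lipschitz constant of a neural network measures its worst-case sensitivity to its input. Its value at random initialization enters the analysis of training (Buchanan et al., 2021) and is a baseline for adversarial robustness. For wide bias-free ReLU networks under the initialization of He et al. (2015), its order is $\sqrt{d\log(eL)}$ (Dirksen et al., 2026).

The proof uses positive homogeneity to restrict the input to a sphere. Networks in use usually lack this property, because they have (a) biases, sometimes initialized to a small positive constant (Goodfellow et al., 2016), or (b) a smooth activation such as GELU (Hendrycks and Gimpel, 2016), SiLU (Elfwing et al., 2018) or Mish (Misra, 2020). Inputs of different lengths then behave differently, and all lengths must be controlled together. We ask:

$$\textit{Without homogeneity, is the Lipschitz constant of a wide He-initialized network polynomial in its depth?}\tag{Q}$$

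For ReLU networks of width $N$ with arbitrary independent biases, Geuchen et al. (2024) proved the bound $O\big((3\sqrt2)^L\sqrt{dL\log(eN/d)}\big)$. In their Section 3.2 they raised the problem of removing its exponential factor.

We show that the answer depends on how the length of the hidden representation drifts from layer to layer. A small drift can accompany a large cumulative gain in the Jacobian.

**Informal Theorem 1.1.** *With high probability, a sufficiently wide He-initialized network has the following Lipschitz constant.*

| Activation | Biases | Lipschitz constant | Precision |
|---|---|---|---|
| ReLU | least favourable | $2^{L/2}\sqrt d$ | factor $O(\sqrt{L\log N})$ |
| ReLU | i.i.d. with mean $\mu$ | $\sqrt{d(1+\mu_+^2L)\log(eL)}$ | constant factor |
| GELU | zero | $\sqrt d\,\exp\big((0.102\ldots+o(1))L^{2/3}\big)$ | factor $\sqrt{\log N}$ |

**Our Contribution.** Theorem 3.2 shows that the exponential factor of Geuchen et al. cannot be removed in their full setting, and finds its optimal base for wide networks. Theorem 3.4 removes it when the biases have comparable scales across layers. For a common bias mean, its upper and lower bounds match. In particular, any positive constant bias, however small, costs a factor of order $\sqrt L$.

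Theorem 3.8 answers (Q) negatively for smooth rectifiers. For GELU, SiLU and Mish, the gradient decays exponentially in $L$ on every fixed ball, yet it is stretched-exponentially large at inputs of length of order $L^{1/3}$.

### 1.1 Related Work

**Lipschitz Constants at Initialization.** Buchanan et al. (2021) obtained the bound $O(\sqrt{d\log N})$ for wide bias-free ReLU networks. The closest work is Dirksen et al. (2026). Besides the sharp bias-free order, they prove the bound $O(\sqrt d(\sqrt L+\sqrt{\log N}))$ for a fixed symmetric sub-exponential bias law with bounded density. Their upper bounds for deep networks do not cover asymmetric biases or smooth activations. We use three of their ideas: chaining by comparing gates at nearby inputs, Sudakov minoration for the logarithmic factor, and the observation that adding biases cannot decrease the Lipschitz constant of a bias-free ReLU network.

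**Signal Propagation.** The scalar recursions for lengths and gradients are classical (Poole et al., 2016; Schoenholz et al., 2017; Hayou et al., 2019). Roberts et al. (2022) showed that the nonzero critical fixed points of GELU and SiLU are only half-stable. These analyses follow finitely many inputs, usually near a fixed point. We need the worst orbit, whose starting point can depend on $L$, and estimates that hold on all of $\mathbb R^d$ at finite width.

**Random Generative Networks.** Our uniform estimate takes a union bound over affine pieces, as in Bora et al. (2017). It is a version, with biases and tangent vectors, of the weight distribution condition of Hand and Voroninski (2018) in the range-restricted form of Cocola (2022).

### 1.2 Paper Outline

Section 2 defines the model and its layer dynamics. Section 3 treats arbitrary biases, biases of comparable scales, and smooth rectifiers, in that order. Section 4 lists what remains open. Appendix A contains the proofs.

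## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $z_+=\max\{z,0\}$, and $\kappa=\sqrt{2/\pi}$. The standard normal density is $\varphi$. Positive constants $c,C$ may change between occurrences. They never depend on $d,N,L$, and the same holds for the constants in $O(\cdot)$ and $\asymp$.

### 2.2 Background

The following facts can be found in Vershynin (2018).

**Gaussian Suprema.** Let $a$ be a standard Gaussian vector and $T$ a bounded set, with covering numbers $\mathcal N(T,s)$. Put $Z=\sup_{t\in T}\langle a,t\rangle$.

- Dudley's inequality gives $\mathbb EZ\le C\int_0^\infty\sqrt{\log\mathcal N(T,s)}\,ds$.
- Sudakov's inequality gives $\mathbb EZ\ge cs\sqrt{\log|T|}$ if $T$ is $s$-separated.
- Each one-sided deviation of $Z$ from its mean by $u$ has probability at most $\exp(-u^2/(2\sup_T\|t\|^2))$.

A standard Gaussian matrix with at most $N$ rows and columns has norm at most $3\sqrt N$, except with probability $e^{-N/2}$.

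**Halfspaces.** Homogeneous halfspaces of $\mathbb R^m$ cut out at most $(eN/m)^m$ subsets of $N\ge m$ points. For $\delta\in(0,1)$, their indicators have an $L^1$ $\delta$-cover of size $(2/\delta)^{Cm}$ under any probability measure.

**Definition 2.1 (He-Initialized Network).** Let $W_1\in\mathbb R^{N\times d}$, $W_2,\dots,W_L\in\mathbb R^{N\times N}$ and $a\in\mathbb R^N$ have independent standard Gaussian entries. Given biases $b_l\in\mathbb R^N$ and an activation $\sigma$, set
$$T_l(v)=\sqrt{2/N}\,\sigma(W_lv+b_l),\qquad h_0(x)=x,\qquad h_l=T_l\circ h_{l-1},\qquad f=\langle a,h_L\rangle .$$
Its Lipschitz constant is $\operatorname{Lip}(f)=\sup_{x\ne x'}|f(x)-f(x')|/\|x-x'\|$.

This is He initialization up to a rescaling of the input. For the ReLU, it is the model of Geuchen et al. up to a common positive factor on the biases, and such a factor does not change $\operatorname{Lip}(f)$.

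### 2.3 Layer Dynamics

With $\sigma'$ denoting the left derivative, put
$$A_l(v)=\sqrt{2/N}\,\operatorname{diag}(\sigma'(W_lv+b_l))W_l,\qquad A_l^x=A_l(h_{l-1}(x)),\qquad J_l(x)=A_l^x\cdots A_1^x .$$
For piecewise linear or $C^1$ activations, integration along segments gives $\operatorname{Lip}(h_l)\le\sup_x\|J_l(x)\|$ and $\operatorname{Lip}(f)\le\sup_x\|J_L(x)^\top a\|$.

Let $\mathbb E_l$ average over a standard Gaussian $g$ (a scalar or a vector, according to context) and an independent, uniformly chosen coordinate $b$ of $b_l$. For $r\ge0$ define
$$\rho_l(r)^2=2\mathbb E_l\,\sigma(rg+b)^2,\qquad \chi_l(r)=2\mathbb E_l\,\sigma'(rg+b)^2,\qquad R_l(r)=2\mathbb E_l\,g^2\sigma'(rg+b)^2 .$$
At an input of length $r$, a wide layer has output length about $\rho_l(r)$. It multiplies the squared length of an orthogonal perturbation by about $\chi_l(r)$, and that of a radial perturbation by about $R_l(r)$.

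## 3 Main Results

**Setting 3.1.** Let $d\ge2$, and let $f$ be as in Definition 2.1 with deterministic biases. Random biases independent of the weights are covered by conditioning.

### 3.1 Arbitrary Biases Force Exponential Growth

**Theorem 3.2 (The Optimal Base).** *In Setting 3.1, let $\sigma$ be the ReLU and $N\ge CdL^4$, where $C$ is an absolute constant.*

1. *For all biases, $\operatorname{Lip}(f)\le C\,2^{L/2}\sqrt{dL\log(eN/d)}$ with probability at least $1-2e^{-dL}$.*
2. *If every coordinate of $b_l$ equals $(24L)^{l-L}$, then $\operatorname{Lip}(f)\ge2^{L/2}\sqrt{d/8}$ with probability at least $1-2e^{-d/4}$.*

The biases in part 2 lie in $(0,1]$, but their scales are far apart. We next exclude this.

### 3.2 The Bias Mean Determines the Growth at Comparable Scales

**Assumption 3.3 (Comparable Scales).** There is $B\ge1$ such that $\mathbb E_l|b|^3\le B$ and $\mathbb E_l\,b_+^2\ge1/B$ for every $l$.

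Write $\mu_l=\mathbb E_l\,b$, $\ \mu_{\min}=(\min_l\mu_l)_+$ and $\mu_{\max}=(\max_l\mu_l)_+$.

**Theorem 3.4 (Sharp Order Without Symmetry).** *In Setting 3.1, let $\sigma$ be the ReLU and let Assumption 3.3 hold. There are $c,C>0$, depending only on $B$, such that if $N\ge CdL^{12}$, then*
$$c\sqrt{d\,(1+\mu_{\min}^2L)\log(eL)}\ \le\ \operatorname{Lip}(f)\ \le\ C\sqrt{d\,(1+\mu_{\max}^2L)\log(eL)}$$
*with probability at least $1-4(eL)^{-cd}$.*

**Example 3.5 (I.I.D. Biases).** Draw the biases independently from a fixed law with mean $\mu$, finite sixth moment, and positive mass on $(0,\infty)$. By Chebyshev's inequality, outside an event of probability $O(L^2/N)$, Assumption 3.3 holds and $|\mu_l-\mu|\le L^{-1/2}$ for all $l$. Hence
$$\operatorname{Lip}(f)\asymp\sqrt{d(1+\mu_+^2L)\log(eL)} .$$
Skewness affects only the constants. The special case of symmetric laws closes the gap left by Dirksen et al. (2026) for fixed sub-exponential laws, at the widths considered here.

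**Example 3.6 (Constant Positive Biases).** Suppose that all biases equal $\theta>0$. Rescaling reduces to $\theta=1$, so $\operatorname{Lip}(f)\asymp\sqrt{dL\log(eL)}$ with absolute constants, for every $\theta>0$.

### 3.3 Smoothing the ReLU Forces Stretched-Exponential Growth

**Definition 3.7 (Smooth Rectifier).** A *smooth rectifier* is a function $\sigma\in C^2(\mathbb R)$ with $\sigma(0)=0$ such that $\psi(z)=\sigma(z)-z_+$ satisfies
$$|\psi(z)|+|\psi'(z)|+|\sigma''(z)|\le Ce^{-c|z|}\qquad(z\ne0).$$
Its *drift* and *gain* are
$$D=\kappa\int_{\mathbb R}\big(z_+^2-\sigma(z)^2\big)\,dz,\qquad G=\kappa\int_{\mathbb R}\psi'(z)^2\,dz .$$
It is *contracting* if $2\sigma'(0)^2<1$ and $\sigma(z)^2+\sigma(-z)^2\le z^2$ for all $z$.

Every smooth rectifier has $G>0$, and every contracting one has $D>0$.

**Theorem 3.8 (The $L^{2/3}$ Law).** *In Setting 3.1, let $\sigma$ be a smooth rectifier, let all biases vanish, and let $N\ge2$ satisfy $N\ge dL^{12}\log N$. The following hold with probability tending to one as $L\to\infty$, uniformly in $d$ and $N$.*

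1. *$\operatorname{Lip}(f)\ge\sqrt d\,\exp(cL^{2/3})$, where $c>0$ depends only on $\sigma$.*
2. *If $\sigma$ is contracting, then for every fixed $\eta>0$,*
$$\sqrt d\;e^{(\gamma-\eta)L^{2/3}}\le\operatorname{Lip}(f)\le\sqrt{d\log N}\;e^{(\gamma+\eta)L^{2/3}},\qquad \gamma=\frac{3G}{4}\Big(\frac{3D}{2}\Big)^{-1/3}.$$
3. *If $\sigma$ is contracting, then $\|\nabla f\|\le e^{-cL}\sqrt{d\log N}$ on any centred ball of fixed radius.*

**Example 3.9 (GELU, SiLU and Mish).** These activations have the form $zS(z)$. Since $\sigma'^2=(zS^2)'+z^2S'^2$, identity (14) below gives $G=\kappa\int z^2S'^2$. For GELU and SiLU, $S$ is the normal or logistic distribution function. Both activations are therefore contracting, with $D=\kappa\int z^2S(1-S)$:

| | $D$ | $G$ | $\gamma$ |
|---|---|---|---|
| GELU | $5\sqrt2/(6\pi)$ | $\sqrt2/(4\pi)$ | $0.102\ldots$ |
| SiLU | $\kappa\pi^2/3$ | $\kappa(\pi^2-6)/18$ | $0.081\ldots$ |

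For Mish, $S(z)=\tanh\log y$ with $y=1+e^z$, and $S(0)=3/5$. The inequality $S(z)^2+S(-z)^2\le1$ reduces to $(y-1)^2(2y+1)\ge0$, so Mish is also contracting.

**Example 3.10 (Softplus).** The condition $\sigma(0)=0$ cannot be dropped. The softplus $\log(1+e^z)$ satisfies the other conditions on a smooth rectifier, but it has $\operatorname{Lip}(f)\le CL\sqrt{d\log N}$ with probability tending to one (Appendix A.3).

## 4 Conclusion and Future Work

The slow growth known for bias-free ReLU networks survives asymmetric biases of comparable scales and nonpositive mean. A positive mean multiplies it by $\sqrt L$ (Theorem 3.4), widely separated bias scales can make it exponential (Theorem 3.2), and the standard smooth rectifiers make it stretched-exponential (Theorem 3.8).

We have not optimized the width exponent $12$. It also remains to remove the factor $\sqrt{\log N}$ from Theorem 3.8, to find the sharp order for biases outside Assumption 3.3, and to treat smooth rectifiers with nonzero biases.

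## Appendix A: Proofs

For inputs $x,x'$, define subspaces $V_l=V_l(x,x')$ by
$$V_0=\mathbb R^d,\qquad V_l=A_l^xV_{l-1}+\operatorname{range}J_l(x')+\operatorname{span}\{h_l(x),h_l(x')\}.$$
They satisfy $\dim V_l\le4dL$ and $\operatorname{range}J_l(x)\subseteq V_l$.

**Lemma A.1 (Uniform Layer Estimates).** *Let $\sigma$ be continuous, with $\sigma'(z)=c_0+\sum_{i=1}^Kc_i\mathbf 1\{z>\tau_i\}$ and $\sum_{i\ge0}|c_i|\le M$. Let $N\ge d$, put $k=dL\log(eNK/d)$, and suppose $N\ge Ck$. Set $\varepsilon=C_M\sqrt{k/N}$.*

*With probability at least $1-e^{-k}$, the following hold for all $l,x,x'$ and all $v,v',t,t'\in V_{l-1}(x,x')$. Here $z=g\cdot v+b$, $z'=g\cdot v'+b$ and $p=\|T_l(0)\|$.*
$$\big|\langle A_l(v)t,A_l(v')t'\rangle-2\mathbb E_l[\sigma'(z)\sigma'(z')(g\cdot t)(g\cdot t')]\big|\le\varepsilon\|t\|\|t'\|,\tag{1}$$
$$\big|\langle A_l(v)t,T_l(v)\rangle-2\mathbb E_l[\sigma'(z)\sigma(z)(g\cdot t)]\big|\le\varepsilon\|t\|(\|v\|+p),\tag{2}$$
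$$\big|\|T_l(v)\|^2-\rho_l(\|v\|)^2\big|\le\varepsilon\|v\|(\|v\|+2p).\tag{3}$$
*Moreover, $J_L$ takes at most $e^k$ values.*

*Proof.* The *pattern* of an input records which thresholds $\tau_i$ each pre-activation exceeds. Once the pattern of the earlier layers is fixed, the next layer imposes $NK$ affine conditions on $\mathbb R^d$. These take at most $(eNK/d)^d$ joint values. There are thus at most $e^k$ patterns, and the pattern determines $J_L$.

The pattern up to layer $l$ also determines $A_l^x$ and $h_l(x)-J_l(x)x$. So, conditionally on $W_1,\dots,W_{l-1}$, there are at most $e^{2k}$ possible subspaces $V_{l-1}$. Fix one of them, $V$, and let $w_j$ be the rows of $W_l$.

Consider the functions
$$F(w,b)=\mathbf 1\{w\cdot v+b>\tau\}\,\mathbf 1\{w\cdot v'+b>\tau'\}\,(w\cdot t)(w\cdot t'),$$
with $v,v'\in V$, unit $t,t'\in V$, and $\tau,\tau'\in[-\infty,\infty)$. Let $Z=\sup_F|\sum_j(F(w_j,b_{l,j})-\mathbb EF(w_j,b_{l,j}))|$. Symmetrization with independent signs $s_j$ gives
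$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(2\lambda\sup_F\Big|\sum_js_jF(w_j,b_{l,j})\Big|\Big).$$
By bilinearity, restricting $t,t'$ to a $1/4$-net of size $9^{4dL}$ costs a factor $2$. Given the rows, the two indicators select at most $e^{12k}$ subsets $I$ of indices. For each such subset, writing $y_j=(w_j\cdot t)(w_j\cdot t')$,
$$\mathbb E_s\exp\Big(4\lambda\Big|\sum_{j\in I}s_jy_j\Big|\Big)\le2\prod_{j=1}^N\cosh(4\lambda y_j).$$
The right side does not depend on $I$, and its expectation is at most $2e^{C\lambda^2N}$ for $\lambda\le c$. Hence $\mathbb Ee^{\lambda Z}\le e^{Ck+C\lambda^2N}$. Taking $\lambda=\sqrt{k/N}$ shows that $Z\le C'\sqrt{kN}$, except with probability $e^{-10k}$. Expanding $\sigma'$ into indicators gives (1).

If $p>0$, repeat the argument with $y_j=(w_j\cdot t)\sigma(b_{l,j})/p$. These are Gaussian, with variances summing to $N/2$. We obtain
$$\big|\langle A_l(v)t,T_l(0)\rangle-2\mathbb E_l[\sigma'(z)\sigma(b)(g\cdot t)]\big|\le\varepsilon p\|t\|,$$
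which is trivial if $p=0$. Now (2) and (3) follow from $T_l(v)=T_l(0)+\int_0^1A_l(sv)v\,ds$, the corresponding formula for $\sigma(z)$, and $p^2=2\mathbb E_l\sigma(b)^2$. The total failure probability is at most $2Le^{2k}e^{-10k}\le e^{-k}$. ∎

We record two consequences. Let $r=\|v\|$, let $\alpha$ be the component of $t$ along $v$, and put $\beta^2=\|t\|^2-\alpha^2$. Then (1) gives
$$\big|\|A_l(v)t\|^2-\chi_l(r)\beta^2-R_l(r)\alpha^2\big|\le\varepsilon\|t\|^2.\tag{4}$$
At $v=0$ the choice of $\alpha$ is immaterial, since $\chi_l(0)=R_l(0)$.

Next, $a$ is independent of the at most $e^k$ values of $J_L$. By Gaussian concentration, except with probability $e^{-k}$,
$$\|J_L(x)^\top a\|\le3\sqrt k\,\|J_L(x)\|\quad\text{for all }x.\tag{5}$$

**Lemma A.2 (Scalar Estimates for the ReLU).** *Let $\sigma$ be the ReLU and $\mathbb E_l|b|^3\le B$. Dropping the index $l$ from $\rho,\chi,R$, we have for $r>0$, with constants depending only on $B$:*

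- *(a) $0\le\rho^2-r^2-2\kappa\mu_lr\le C$ and $|\rho-r|\le C$.*
- *(b) $\chi=1+\kappa\mu_l/r+O(r^{-3})$, $\ R=1+O(r^{-3})$, and $|r\chi'(r)|\le1$.*
- *(c) $2\mathbb E_l[g\,\sigma(rg+b)]=\chi r$. The derivative $\omega=\rho'$ equals $\chi r/\rho$, and*
$$\rho^2(1-\omega^2)\ge(1-\kappa^2)\,\mathbb E_l\,b_+^2.\tag{6}$$

*Proof.* (a) We have $\rho^2=r^2\mathbb E_lH(b/r)$, where $H(\tau)=2\mathbb E(g+\tau)_+^2$. Since $H(0)=1$, $H'(0)=2\kappa$ and $0\le H''\le4$, the first claim follows. The second is the triangle inequality in $L^2$.

(b) Use $\chi-1=2\mathbb E_l\int_0^{b/r}\varphi(s)\,ds$ and $R-1=2\mathbb E_l\int_0^{b/r}s^2\varphi(s)\,ds$.

(c) Gaussian integration by parts gives the first identity, and hence $(\rho^2)'=2\chi r$. In $L^2$, put $Y=\sqrt2\,\sigma(rg+b)$ and $Y_0=\sqrt2\,g_+$. Then $\|Y_0\|=1$ and $\langle Y,Y_0\rangle\ge\chi r\ge0$. Therefore
$$\rho^2-\chi^2r^2\ge\min_\lambda\|Y-\lambda Y_0\|^2\ge\min_s\mathbb E_l\big[\mathbf 1\{b>0\}(b+s|g|)^2\big],$$
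where the last step restricts to $b>0$, $g>0$. For fixed $b$, we have $\min_s\mathbb E(b+s|g|)^2=(1-\kappa^2)b^2$. ∎

**Lemma A.3 (Changes of Gates).** *Let $v\ne0$, and let $\mathcal F$ be the event that exactly one of $g\cdot v+b$ and $g\cdot v'+b$ is positive. For every $b\in\mathbb R$ and every unit vector $t$,*
$$\mathbb E\big[(1+(g\cdot t)^2)\mathbf 1_{\mathcal F}\big]\le C\|v-v'\|/\|v\| .$$

*Proof.* We may assume $\eta=\|v-v'\|/\|v\|\le1/2$. Choose coordinates in which $v$, $v'$ and $t$ use only the first one, two and three axes, respectively. On $\mathcal F$,
$$\big|g_1+b/\|v\|\big|\le\eta(|g_1|+|g_2|).$$
Fix $g_2,g_3$. Any two admissible values $s,s'$ of $g_1$ satisfy $|s-s'|\le4\eta(|s|+|g_2|)$. So the admissible set has measure at most $8\eta(|s|+|g_2|)$ for each of its points $s$. The conditional expectation is thus at most
$$8\eta\sup_s\,(|s|+|g_2|)(1+s^2+g_2^2+g_3^2)\varphi(s),$$
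whose expectation is $O(\eta)$. ∎

### A.1 Proof of Theorem 3.2

Apply Lemma A.1 with $K=M=1$. The width assumption gives $\varepsilon\le1/(2L)$. Since $\chi_l,R_l\le2$, estimate (4) yields $\|J_L(x)\|^2\le(2+\varepsilon)^L\le2^{L+1}$. Part 1 follows from (5).

For part 2, let $\theta_l=(24L)^{l-L}$ and $r_l=\|h_l(0)\|$. Here $p=\sqrt2\,\theta_l$ and $\rho_l(r)\le r+p$, so (3) gives $r_l\le\sqrt{3/2}\,(r_{l-1}+\sqrt2\,\theta_l)$. By induction, $r_l\le3\theta_l$ and $r_{l-1}\le\theta_l/(8L)$.

Consequently $\mathbb P(r_{l-1}g+\theta_l\le0)\le1/(128L^2)$. By Cauchy–Schwarz and (1), each layer multiplies the squared length of every vector in the range of the preceding Jacobian by at least $2-1/L$. Thus $J_L(0)^\top J_L(0)\succeq2^{L-1}I_d$.

Almost surely no pre-activation vanishes at $0$, so $\nabla f(0)=J_L(0)^\top a$. A chi-square variable with $d$ degrees of freedom is at least $d/4$, except with probability $e^{-d/4}$. This proves part 2. ∎

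### A.2 Proof of Theorem 3.4

Constants may depend on $B$. We work on the event of Lemma A.1 with $K=M=1$. Since $\log^3(en)\le Cn^{1/12}$, the width assumption gives
$$\varepsilon\le cL^{-5},\qquad L^2\sqrt{\varepsilon k}\le\sqrt d,\tag{7}$$
where $c$ can be made as small as required. Write $r_l=\|h_l(x)\|$.

**Upper bound.** Put $\bar\mu=\max\{L^{-1/2},\mu_{\max}\}$ and $\Lambda=\bar\mu^2L$. Then $1\le\Lambda\le CL$. By Lemma A.2(a) and (6), $\rho_l(r)\asymp1+r$. Hence (3) gives, for some $c_0>0$,
$$r_l=(1+O(\varepsilon))\rho_l(r_{l-1})\ge c_0\qquad(l\ge1).\tag{8}$$

*Step 1: the gains telescope.* For a large constant $C_1$, define
$$U(r)=\int_1^r\min\{1,\,C_1(\bar\mu s+1/s)\}\,\frac{ds}{s}.$$
We claim that in every layer, for $r\ge c_0$,
$$\log\chi(r)\le U(\rho(r))-U(r).\tag{9}$$
Recall that $\chi=\omega\rho/r$ with $\omega\le1$. If $\rho\le r$, the right side is at least $\log(\rho/r)\ge\log\chi$. If $\rho>r$ and $\chi\le1$, the claim is trivial.

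If $\chi>1$, then (6) gives
$$\log(\rho/r)=\log\chi+\log(1/\omega)\ge\max\{\log\chi,\ c/r^2\}.$$
Lemma A.2(b) gives $\log\chi\le C(\bar\mu/r+r^{-3})$. Therefore
$$\log\chi\le\min\{1,\,C(\bar\mu r+1/r)\}\log(\rho/r).$$
Since $r<\rho\le Cr$, this implies (9).

Put $r^\#=\max\{r,1/\bar\mu\}$. Lemma A.2(a) gives $\rho(r)\le r^\#+C\bar\mu$. With (8), it follows that
$$r_l^\#\le C(r_m^\#+\bar\mu L)\le C\Lambda r_m^\#\qquad(1\le m\le l).$$
Also $0\le U(r^\#)-U(r)\le C$ for $r\ge c_0$. Thus $U(r_l)-U(r_m)\le\log\Lambda+C$.

Now sum (9) over the layers. By (8), each layer contributes an error $O(\varepsilon)$. Treating the first layer by $\chi_1\le2$, we get
$$\prod_{i=m+1}^l\chi_i(r_{i-1})\le C\Lambda\qquad(0\le m\le l\le L).\tag{10}$$

*Step 2: propagation of vectors.* We show that
$$\|A_l^x\cdots A_{m+1}^xt\|^2\le C\Lambda\|t\|^2\qquad\text{for all }t\in V_m(x,x').\tag{11}$$
The first layer costs at most a factor $3$, so assume $m\ge1$. Set $t_m=t$ and $t_i=A_i^xt_{i-1}\in V_i$. Let $\alpha_i$ be the component of $t_i$ along $h_i(x)$, let $\beta_i^2=\|t_i\|^2-\alpha_i^2$, and put $S=\max_i\|t_i\|^2$. Evaluate $\chi_i,R_i,\omega_i$ at $r_{i-1}$.

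By (2), (8) and Lemma A.2(c),
$$\alpha_i=\omega_i\alpha_{i-1}+O(\varepsilon)\|t_{i-1}\|.\tag{12}$$
The nonnegative numbers $e_i=(1-\omega_i^2)\alpha_{i-1}^2$ therefore satisfy
$$\alpha_j^2+\sum_{i=m+1}^je_i\le\|t\|^2+C\varepsilon LS\qquad\text{for every }j.$$
By (6) and Lemma A.2(b), $R_i-\omega_i^2\le C(1-\omega_i^2)$. Subtracting the square of (12) from (4) yields
$$\beta_i^2\le\chi_i\beta_{i-1}^2+Ce_i+C\varepsilon S .$$
Unrolling this with (10) gives $S\le C\Lambda(\|t\|^2+\varepsilon LS)$. By (7) the last term can be absorbed, which proves (11). In particular, $\|J_l(x)\|\le C\sqrt\Lambda$ for all $x$ and $l$.

*Step 3: covering the Jacobians.* Let $\pi_m(x,x')$ be the $\mathbb E_m$-probability that exactly one of $g\cdot h_{m-1}(x)+b$ and $g\cdot h_{m-1}(x')+b$ is positive. We have
$$J_L(x)-J_L(x')=\sum_{m=1}^LA_L^x\cdots A_{m+1}^x\,(A_m^x-A_m^{x'})\,J_{m-1}(x').$$
For $t\in\operatorname{range}J_{m-1}(x')$, the vector $(A_m^x-A_m^{x'})t$ lies in $V_m$. By (1) and Cauchy–Schwarz, its squared length is at most $C(\sqrt{\pi_m}+\varepsilon)\|t\|^2$. So (11) gives
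$$\|J_L(x)-J_L(x')\|\le CL^2\big(\max_m\pi_m^{1/4}+\sqrt\varepsilon\big).\tag{13}$$

Given $\delta\in(0,1)$, we partition $\mathbb R^d$ into $(CL/\delta)^{Cd}$ classes, within each of which all $\pi_m\le\delta$. Let $\Gamma=CL^2/\delta$.

First consider $\|x\|\le\Gamma$. For $m\ge2$, Lemma A.3, (8) and (11) give $\pi_m\le C\sqrt L\|x-x'\|$. It suffices to cut the ball into sets of diameter $c\delta/\sqrt L$. The quantity $\pi_1$ is an $L^1$ distance between indicators of halfspaces in $\mathbb R^{d+1}$. Refining the partition by a factor $(C/\delta)^{Cd}$ controls it too.

Next consider $\|x\|>\Gamma$. The vector $h_m(x)-A_m^xh_{m-1}(x)$ lies in $V_m$. It equals $\sqrt{2/N}\,b_m$ with its inactive coordinates set to zero, so its length is $O(1)$. Summing over $m$ and using (11) gives $\|h_l(x)-J_l(x)x\|\le CL^{3/2}$.

For a unit vector $y$, the derivative of $r\mapsto h_l(ry)/r$ therefore has length at most $CL^{3/2}/r^2$. For unit $y,y'$ and $r,r'\ge\Gamma$, it follows that
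$$\Big\|\frac{h_l(ry)}r-\frac{h_l(r'y')}{r'}\Big\|\le\frac{CL^{3/2}}\Gamma+C\sqrt L\,\|y-y'\| .$$
By (8) and Lemma A.2(a), $\|h_l(ry)\|\ge r/4$. Deleting the bias thus changes a gate with probability $O(1/\Gamma)$. Lemma A.3 with $b=0$, applied to the rescaled vectors, now shows that it suffices to cut the sphere of directions into sets of diameter $c\delta/\sqrt L$. This completes the partition.

*Step 4: chaining.* The set $T=\{J_L(x)u:x\in\mathbb R^d,\ \|u\|=1\}$ has radius at most $C\sqrt\Lambda$. Let $s_0=CL^2\sqrt\varepsilon$. By Step 3 and a net for $u$,
$$\log\mathcal N(T,s)\le Cd\log(CL/s)\qquad\text{for }s_0\le s\le C\sqrt\Lambda.$$
For $s<s_0$, the same bound holds after adding $k$, because $J_L$ takes at most $e^k$ values. Dudley's inequality and (7) give
$$\mathbb E_a\sup_{t\in T}\langle a,t\rangle\le C\sqrt{\Lambda d\log(eL)}+Cs_0\sqrt k\le C\sqrt{\Lambda d\log(eL)}.$$
Gaussian concentration proves the upper bound, with a further failure probability of at most $(eL)^{-d}$.

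**Lower bound.** As $r\to\infty$, $f(rx)/r$ converges to the bias-free network with the same weights. Its Lipschitz constant is therefore at most $\operatorname{Lip}(f)$. If $\mu_{\min}=0$, we replace $f$ by that network, apply Lemma A.1 to it, and set $\bar r_0=1$. Otherwise we set $\bar r_0=C/\mu_{\min}$ with $C$ large. The rest of the proof does not use the lower bound in Assumption 3.3.

*Step 5: a reference orbit.* Define
$$\bar r_l=\rho_l(\bar r_{l-1}),\qquad\bar\chi_l=\chi_l(\bar r_{l-1})\in[1/2,2],\qquad\Lambda_l=\prod_{i\le l}\bar\chi_i .$$
Without biases, all three equal $1$. In the other case, Lemma A.2 gives $c\mu_{\min}\le\bar r_l-\bar r_{l-1}\le C$ and $\omega_l(\bar r_{l-1})=1-O(\bar r_{l-1}^{-2})\ge1/2$. In particular, $\sum_l\bar r_l^{-2}\le C$. Since $\chi=\omega\rho/r$, in both cases
$$\Lambda_l\asymp\bar r_l/\bar r_0,\qquad c(1+\mu_{\min}^2l)\le\Lambda_l\le CL .$$

Put $\xi=\varepsilon L$. Let $\|x\|=\bar r_0$, let $u\perp x$ be a unit vector, and put $t_l=J_l(x)u$. The relative estimate in (8) and the recursion (12) hold here as long as $r_{l-1}\ge1/2$, because $\rho_l(r)\ge r$.

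As $\rho_l$ is $1$-Lipschitz and $\bar r_l$ is nondecreasing, induction gives $r_l=(1+O(\xi))\bar r_l$. Hence $\chi_{l+1}(r_l)=\bar\chi_{l+1}+O(\xi)$. A second induction, using (4), (12) and $\alpha_0=0$, gives
$$|\alpha_l|\le C\xi\sqrt{\Lambda_l},\qquad\|t_l\|^2=(1+O(\xi L))\Lambda_l .$$

*Step 6: nearby inputs have separated tangent vectors.* Take two such pairs $(x,u)$ and $(x',u')$. Set $\Delta_l=h_l(x')-h_l(x)$ and $\eta_l=\|\Delta_l\|/\bar r_l$. Assume
$$\eta_*/\sqrt{eL}\le\eta_0\le3\eta_*,$$
where $\eta_*$ is a small constant. We prove that $\|t_L-t_L'\|^2\ge c\Lambda_L$.

Integrating the bound of Step 5 along the shorter great-circle arc gives $\|\Delta_l\|\le C\sqrt{\Lambda_l}\|\Delta_0\|$. Thus $\eta_l\le C\eta_*$ for all $l$.

The component of $\Delta_l$ along $h_l(x)$ is $(r_l'^2-r_l^2-\|\Delta_l\|^2)/(2r_l)$. If $\eta_l\ge\sqrt\xi$, it is $O(\eta_l)\|\Delta_l\|$. In that case, keeping only the neurons active at both inputs, (1) and Lemma A.3 give
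$$\|\Delta_{l+1}\|^2\ge\langle A_{l+1}^x\Delta_l,A_{l+1}^{x'}\Delta_l\rangle\ge\bar\chi_{l+1}(1-C\eta_l)\|\Delta_l\|^2 .$$

Suppose that $\sum_{l<L}\eta_l\le1/(2C)$. Induction then gives $\|\Delta_l\|^2\ge\Lambda_l\|\Delta_0\|^2/2$, since this inequality implies
$$\eta_l^2\ge c\eta_0^2/\Lambda_l\ge c\eta_*^2/L^2\ge\xi.$$
So $\sum_{l<L}\eta_l\ge c\eta_*$, whether or not the supposition holds.

Fix $l$, and let $z=g\cdot h_l(x)+b$ and $z'=g\cdot h_l(x')+b$. We claim that
$$\mathbb E_{l+1}\big[(g\cdot t_l)^2\mathbf 1\{z>0\ge z'\}\big]\ge c(\eta_l-\sqrt\xi)\Lambda_l .$$
We may assume $\eta_l\ge\sqrt\xi$. Let $g_1$ be the coordinate of $g$ along $h_l(x)$. Let $g_2$ be its coordinate along the orthogonal part of $\Delta_l$, which has length at least $\|\Delta_l\|/2$. Consider the event
$$|b|\le(2B)^{1/3},\qquad0<z\le\|\Delta_l\|,\qquad g_2\le-C_2 .$$
On it, $|g_1|\le C$, and so $z'\le0$ if $C_2$ is large. Its probability is at least $c\eta_l$. Conditionally on this event and on $(g_1,b)$, the other coordinates of $g$ are independent, with variances at least $c$. Hence $g\cdot t_l$ has conditional variance at least $c(\|t_l\|^2-\alpha_l^2)\ge c\Lambda_l$. This proves the claim.

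By Step 5, the component of $t_l-t_l'$ along $h_l(x)$ is $O(\xi+\eta_l)\sqrt{\Lambda_l}$. With Lemma A.3, this gives
$$2\mathbb E_{l+1}\big[(g\cdot(t_l-t_l'))^2\mathbf 1\{z,z'>0\}\big]\ge(\bar\chi_{l+1}-C\eta_l)\|t_l-t_l'\|^2-C(\xi+\eta_l^2)\Lambda_l .$$
Put $y_l=\|t_l-t_l'\|^2/\Lambda_l$. Add the contributions of the disjoint events $\{z>0\ge z'\}$ and $\{z,z'>0\}$, and apply (1). For small $\eta_*$ the term $\eta_l^2$ is absorbed, and we obtain
$$y_{l+1}\ge(1-C_3\eta_l)y_l+c_3\eta_l-C\sqrt\xi,\qquad C_3\eta_l\le1 .$$
Iterating and using (7),
$$y_L\ge\frac{c_3}{C_3}\Big(1-e^{-C_3\sum_{l<L}\eta_l}\Big)-CL\sqrt\xi\ge c .$$

*Step 7: minoration.* The ball of radius $\eta_*$ in $\mathbb R^{d-1}$ contains an $\eta_*/\sqrt{eL}$-separated set of at least $(eL)^{(d-1)/2}$ points $w$. Map them to $x=\bar r_0(w,\sqrt{1-\|w\|^2})$, and fix a unit vector $u_x\perp x$ for each.

On our event, $f$ is almost surely differentiable at these finitely many points, because no $h_l(x)$ vanishes. So $\operatorname{Lip}(f)\ge\max_x\langle a,J_L(x)u_x\rangle$.

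The vectors $J_L(x)u_x$ have length at most $2\sqrt{\Lambda_L}$ and are $c\sqrt{\Lambda_L}$-separated. Sudakov's inequality and concentration give
$$\operatorname{Lip}(f)\ge c\sqrt{\Lambda_L\,d\log(eL)},$$
except with probability $(eL)^{-cd}$. Each use of Lemma A.1 fails with probability at most $e^{-k}\le(eL)^{-d}$. The theorem follows. ∎

### A.3 Proof of Theorem 3.8

Constants may depend on $\sigma$, and $o(1)$ refers to $L\to\infty$.

*Step 1: reduction to a piecewise linear activation.* Given a small $\delta>0$, interpolate $\sigma$ on a grid through $0$ with mesh $c\delta$, covering $|z|\le C\log(1/\delta)$. Extend the interpolant with slopes $0$ and $1$. The resulting $\tilde\sigma$ has $K\le C\delta^{-2}$ breakpoints and satisfies $|\tilde\sigma-\sigma|\le\delta$ and $|\tilde\sigma'-\sigma'|\le\delta$ on $\mathbb R$. The total variation of $\tilde\sigma'$ is at most $\int|\sigma''|$.

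With probability tending to one, all $W_l$ and $a$ have norm at most $3\sqrt N$. Induction over the layers then gives $\|h_l(x)-\tilde h_l(x)\|\le C^L\delta$ for every $x$. Since $\sigma'$ is Lipschitz, also $\|J_L(x)-\tilde J_L(x)\|\le C^L\sqrt N\delta$. Choosing $\delta=C_4^{-L}N^{-2}$ with $C_4$ large yields
$$\sup_x\|\nabla f(x)-\tilde J_L(x)^\top a\|\le e^{-L}.$$

Lemma A.1 applies to $\tilde\sigma$, with $k\le CdL^2\log N$ and $\varepsilon=O(L^{-5})$. Since $|\tilde\sigma(z)-\sigma(z)|\le\delta|z|$, we may replace $\tilde\sigma$ by $\sigma$ in the expectations in (1)–(4), at the cost of a constant factor in $\varepsilon$. Here $p=0$.

*Step 2: the scalar dynamics.* Put $q=r^2$ and $F(q)=\rho(r)^2$. Any exponentially decaying function $w$ satisfies
$$2\mathbb E\,w(\sqrt q\,g)=\kappa q^{-1/2}\int w+O(q^{-3/2}).$$
Because $\psi(0)=0$, we have
$$\kappa\int\big(\sigma'^2-\mathbf 1\{z>0\}\big)=\kappa\int\psi'^2-2\kappa\psi(0)=G.\tag{14}$$
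Comparing with the ReLU, we conclude that for $q\ge1$,
$$F(q)=q-\frac D{\sqrt q}+O(q^{-3/2}),\qquad\chi=1+\frac G{\sqrt q}+O(q^{-3/2}),\qquad R=1+O(q^{-3/2}),\tag{15}$$
$$2\mathbb E[g\,\sigma(rg)\sigma'(rg)]=r\,(1+O(q^{-3/2})).\tag{16}$$
For every input, (3) shows that $q_l=\|\tilde h_l(x)\|^2$ satisfies
$$q_{l+1}=F(q_l)+O(\varepsilon)q_l.\tag{17}$$
For $q_l$ between a large constant and $L^2$, it follows that
$$q_{l+1}^{3/2}=q_l^{3/2}-\tfrac32D+O(1/q_l)+o(1).\tag{18}$$

*Step 3: lower bounds.* Fix $\theta>0$; constants in this step may depend on it. Choose $x$ with $q_0^{3/2}=\frac32(D_++\theta)L$. By (18) and induction, uniformly in $l\le L$,
$$q_l^{3/2}=\tfrac32\big((D_++\theta)L-Dl\big)+o(L)\asymp L .$$

For a unit vector $u\perp x$, put $t_l=\tilde J_l(x)u$. Let $\alpha_l$ be its component along $\tilde h_l(x)$. By (2), (4) and (15)–(17),
$$|\alpha_{l+1}|\le(1+C/L)|\alpha_l|+C\varepsilon\|t_l\|,\qquad\|t_{l+1}\|\ge(1-C/L)\|t_l\| .$$
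Since $\alpha_0=0$, we get $|\alpha_l|\le C\varepsilon L\|t_l\|$. Returning to (4),
$$\|t_{l+1}\|^2\ge\big(1+Gq_l^{-1/2}-C/L\big)\|t_l\|^2 .$$
Taking logarithms and passing to a Riemann integral gives, uniformly in $u$,
$$\log\|t_L\|\ge(\gamma_\theta-o(1))L^{2/3},\qquad\gamma_\theta=\frac G2\int_0^1\Big(\tfrac32(D_++\theta-Ds)\Big)^{-1/3}ds>0 .$$

Given the hidden layers, the projection of $\tilde J_L(x)^\top a$ onto $x^\perp$ is thus Gaussian, with covariance at least $e^{2(\gamma_\theta-o(1))L^{2/3}}I_{d-1}$. A standard Gaussian vector in $\mathbb R^{d-1}$ has length at least $\sqrt d/L$, except with probability $O(1/L)$. With Step 1, this proves part 1.

If $D>0$, then $\gamma_\theta\to\gamma$ as $\theta\downarrow0$. This gives the lower bound in part 2.

*Step 4: upper bounds.* Let $\sigma$ be contracting, and write $m(q)=\max\{\chi(\sqrt q),R(\sqrt q)\}$. By (4),
$$\|\tilde J_L(x)\|^2\le\prod_{l<L}\big(m(q_l)+O(\varepsilon)\big).\tag{19}$$
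We bound this product in three ranges of $q_0$.

Suppose first that $q_0\le Q$, for a fixed $Q$. The ratio $F(q)/q$ is continuous, is less than $1$ for $q>0$, and tends to $2\sigma'(0)^2<1$ at $0$. By (17), $q_l$ decays geometrically. Since $m$ is bounded and continuous with $m(0)=2\sigma'(0)^2$, all but $O_Q(1)$ factors in (19) are at most $1-c$. So $\|\tilde J_L(x)\|\le C_Qe^{-cL}$. With (5) and Step 1, this proves part 3. The same argument shows that, once any orbit enters $[0,Q]$, its remaining factors have product $O_Q(1)$.

Suppose next that $q_0\ge L^2$. Then $q_l\ge L^2/2$ for all $l\le L$, by (15) and (17). Each factor is $1+O(1/L)$, so the product is bounded.

Finally, fix $\theta\in(0,1)$, choose $Q$ large in terms of $\theta$, and let $Q<q_0<L^2$. Let $n$ be the first index with $q_n\le Q$, or $n=L$ if there is none. For large $L$ and $l<n$, (15) and (18) give
$$q_l^{3/2}-q_{l+1}^{3/2}\ge\tfrac32D(1-\theta),\qquad m(q_l)\le1+(1+\theta)Gq_l^{-1/2}.$$
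Hence $q_l^{3/2}\ge\frac32D(1-\theta)(n-l)$. Using $\sum_{j\le L}j^{-1/3}\le\frac32L^{2/3}$ in (19), we obtain
$$\log\|\tilde J_L(x)\|\le(1+\theta)(1-\theta)^{-1/3}\gamma L^{2/3}+O_Q(1).$$

This bound therefore holds for every $x$. Take $\theta$ small and apply (5), with $\sqrt k\le CL\sqrt{d\log N}$. Together with Step 1, this gives the upper bound in part 2. ∎

*Proof of Example 3.10.* The approximation in Step 1 and the bound (19) do not use $\sigma(0)=0$. The softplus satisfies $\sigma'(z)^2+\sigma'(-z)^2\le1$, so $m\le1$. Thus $\|\tilde J_L(x)\|\le2$ for large $L$, and (5) gives the claim. ∎
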